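# Critical values of linear games on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a Euclidean Jordan algebra of rank $r$ with the trace inner product, and let $L=I-\Lambda$, where $\Lambda$ is a linear transformation leaving the symmetric cone invariant. The game-theoretic value $v(L)$, taken relative to the unit element, is at most $1/r$. We prove that $L$ is a **P**-transformation whenever $v(L)>1/(r+25)$. This threshold is exact when $V$ has a simple factor of rank at least four, or two simple factors of rank at least two: there is then such an $L$ with $v(L)=1/(r+25)$ that lacks the **P**-property. On every non-polyhedral symmetric cone, we show that $1/(r+3)$ is the exact threshold, within the same class, for global uniqueness in the complementarity problem and for positivity of the values of all principal subtransformations. Above this threshold we obtain a sharp lower bound for those values.

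*MSC:* 91A05, 90C33, 17C20, 15B48

*Keywords:* Symmetric cone; Euclidean Jordan algebra; Value; **Z**-transformation; **P**-property; **GUS**-property

## 1. Introduction

This paper asks how large the value of a linear game must be in order to force good complementarity properties on the underlying transformation. For matrices the answer is classical. If $B$ is a nonnegative square matrix and the matrix game $I-B$ has positive value, then $I-B$ is a **P**-matrix (Raghavan [12]; see also [1]). Consequently, all its principal submatrices have positive value, and all its linear complementarity problems have unique solutions. Only the sign of the value matters.

Gowda and Ravindran [5] carried the notion of value over to self-dual cones. Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit element $e$, symmetric cone $K$, and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. The value of a linear transformation $L$ on $V$ is

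$$v(L):=\max_{x\in\Delta}\min_{y\in\Delta}\langle L(x),y\rangle,\qquad \Delta:=\{x\in K:\operatorname{tr}(x)=1\}.$$

They proved that a **Z**-transformation with positive value is completely mixed, and that on a product cone its value does not exceed that of any diagonal block. They closed with the conjecture that a **Z**-transformation with positive value is a **P**-transformation.

An equivalent form of this conjecture goes back to Gowda and Tao [8], who proved it for the Lorentz cone. It holds for Lyapunov and Stein transformations [6,4]. Gowda, Tao, and Ravindran [9] proved it for Lyapunov-like transformations and for **Z**-transformations with $L(e)>0$. Later work on these games includes the study of value zero [3] and of semidefinite games [10].

Our interest is in the size of the value. Since $v(tL)=t\,v(L)$ for $t>0$, a normalization is needed. We take the direct analogue of the matrix $I-B$, namely

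$$L=I-\Lambda,\qquad \Lambda(K)\subseteq K. \tag{1}$$

Results for $sI-\Lambda$ with $s>0$ follow by scaling. A transformation of the form (1) is a **Z**-transformation, and its value is at most $1/r$. For this class the conjecture predicts that the critical value for the **P**-property is zero. The condition $L(e)>0$ of [9] shows that $v(L)>1/(r+1)$ is sufficient; see Section 3.

Our main results, all for $L$ of the form (1), are as follows.

- If $v(L)>1/(r+25)$, then $L$ is a **P**-transformation (Theorem 2).
- Suppose $V$ has a simple factor of rank at least four, or two simple factors of rank at least two. Then some $L$ with $v(L)=1/(r+25)$ is not a **P**-transformation (Theorem 5). For example, on the $n\times n$ real symmetric matrices with $n\ge4$, the critical value is exactly $1/(n+25)$. Thus the conjecture fails there, and for large $n$ it fails at nearly the largest possible value.
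- If $v(L)>1/(r+3)$, then every linear complementarity problem for $L$ has a unique solution, and every principal subtransformation has positive value, with an explicit lower bound (Theorems 3 and 4). When $K$ is not polyhedral, neither the threshold nor the bound can be improved (Theorem 6).

Section 2 collects definitions and known results. Section 3 contains a seminorm inequality that is used in all the positive results. Sections 4, 5, and 6 treat the **P**-property, global uniqueness, and principal subtransformations, respectively. In Section 7 we compute the values of the extremal examples. The concluding remarks discuss rank three, where we bound the critical value for the **P**-property but do not determine it.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

The facts in this subsection, except for the derivative formula at the end, are standard; see [2,7]. We write $x\ge y$ when $x-y\in K$, and $x>y$ when $x-y$ is in the interior of $K$. The order interval $\{x:0\le x\le a\}$ is denoted by $[0,a]$. It is compact for $a\ge0$.

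Every $x\in V$ can be written as $\sum_1^r x_ie_i$ for some Jordan frame $\{e_1,\dots,e_r\}$. We put $x^+:=\sum x_i^+e_i$ and $x^-:=x^+-x$, where $t^+:=\max\{t,0\}$. If $x=a-b$ with $a,b\ge0$ and $\langle a,b\rangle=0$, then $a=x^+$. Two elements operator commute if and only if they have spectral decompositions in a common frame.

Once a frame is fixed, we write

$$a_i:=\langle a,e_i\rangle\quad(a\in V),\qquad c_S:=\sum_{i\in S}e_i\quad(S\subseteq\{1,\dots,r\}).$$

The quadratic representation $P_\xi(a):=2\xi\circ(\xi\circ a)-\xi^2\circ a$ is self-adjoint and maps $K$ into $K$, for every $\xi\in V$. If $\xi=\sum\xi_ie_i$, then $P_\xi$ acts on the Peirce space $V_{ij}$ as multiplication by $\xi_i\xi_j$. In particular, $(P_\xi(a))_i=\xi_i^2a_i$.

For an idempotent $c$, $P_c$ is the orthogonal projection onto the subalgebra $V(c,1)=\{x:c\circ x=x\}$. This subalgebra has unit $c$ and rank $\operatorname{tr}(c)$. As the largest eigenvalue of an element of $K$ is at most its trace,

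$$0\le P_c(a)\le\langle a,c\rangle\,c\qquad(a\ge0). \tag{2}$$

We will use the following case of the derivative formula for Löwner operators [11,15]. If $z=\sum z_ie_i$ is invertible, then the map $z\mapsto z^+$ is differentiable at $z$. Its derivative $T_z$ acts on $V_{ij}$ as multiplication by $\kappa_{ij}=\kappa_{ji}$, where

$$\kappa_{ij}=\begin{cases}1,& z_i,z_j>0,\\ z_i/(z_i-z_j),& z_i>0>z_j,\\ 0,& z_i,z_j<0.\end{cases} \tag{3}$$

### 2.2. Some classes of linear transformations

For a linear transformation $L$ on $V$, we use the following terms.

1. $L\in\Pi(K)$ if $L(K)\subseteq K$. In this case $L^T\in\Pi(K)$ as well.
2. $L$ is a **Z**-*transformation* if $\langle L(x),y\rangle\le0$ for all orthogonal $x,y\in K$.
3. $L$ is a **P**-*transformation* if $x=0$ is the only element that operator commutes with $L(x)$ and satisfies $x\circ L(x)\le0$.
4. $L$ has the **GUS**-*property* if, for every $q\in V$, exactly one $x$ solves
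$$\mathrm{LCP}(L,K,q):\qquad x\ge0,\quad L(x)+q\ge0,\quad\langle x,L(x)+q\rangle=0.$$
5. For a nonzero idempotent $c$, the *principal subtransformation* $L_c$ is the restriction of $P_cL$ to $V(c,1)$. Its value is computed in $V(c,1)$, relative to $c$.

**Theorem 1.** (See [5, Theorems 1 and 6] and [14, Lemma 1].) *For $L$ of the form (1), the following are equivalent:*

(a) $v(L)>0$.

(b) *The spectral radius of $\Lambda$ is less than one.*

(c) *$L(a)>0$ for some $a>0$.*

(d) *$L^T(a)>0$ for some $a>0$.*

*In this case $1/v(L)=\langle L^{-1}(e),e\rangle$, and the unique optimal strategy of the minimizing player is $v(L)(L^T)^{-1}(e)$.*

## 3. The value of $I-\Lambda$; some general results

Let $\mathcal M(V)$ be the set of transformations of the form (1) with positive value. For $L\in\mathcal M(V)$, define the *excess*

$$\varepsilon(L):=\frac1{v(L)}-r=\sum_{k\ge1}\langle\Lambda^k(e),e\rangle\ge0. \tag{4}$$

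It vanishes only when $\Lambda=0$. For $L$ of the form (1) and $C>0$, the inequality $v(L)>1/(r+C)$ says precisely that $L\in\mathcal M(V)$ and $\varepsilon(L)<C$.

Throughout, $d$ denotes the rescaled optimal strategy $(L^T)^{-1}(e)$, and $g:=d-e$. Then

$$d=e+g,\qquad \Lambda^T(d)=g\ge0,\qquad \operatorname{tr}(g)=\varepsilon(L). \tag{5}$$

If $\varepsilon(L)<1$, then $\operatorname{tr}(\Lambda(e))<1$, so $L(e)>0$ and the result of [9] applies. Monotonicity reaches slightly further.

**Proposition 1.** *If $L\in\mathcal M(V)$ and $\varepsilon(L)<2$, then $\langle L(x),x\rangle>0$ for all $x\ne0$. For $r\ge2$, the constant $2$ cannot be increased.*

**Proof.** The transformation $\Psi:=L^{-1}-I$ lies in $\Pi(K)$, and $\langle\Psi(e),e\rangle=\varepsilon(L)$. Put $y=L(x)$, and choose an idempotent $c$ with $y^+\le\|y^+\|c$ and $y^-\le\|y^-\|(e-c)$. Then

$$\langle\Psi(y),y\rangle\ge-\|y^+\|\,\|y^-\|\big(\langle\Psi(c),e-c\rangle+\langle\Psi(e-c),c\rangle\big)\ge-\tfrac12\varepsilon(L)\|y\|^2.$$

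Hence $\langle L(x),x\rangle\ge(1-\varepsilon(L)/2)\|y\|^2$.

For the last statement, take $\Lambda(z)=2\langle z,e_1\rangle e_2$. Then $\varepsilon(L)=2$, and $\langle L(x),x\rangle=0$ for $x=e_1+e_2$. □

The constants $3$ and $25$ therefore cannot be obtained from monotonicity. We use the following lemma instead.

**Lemma 1.** *Fix $a,b\in K$ and put $|\xi|:=\langle P_\xi(a),b\rangle^{1/2}$. Then $|\cdot|$ is the seminorm of a positive semidefinite symmetric bilinear form on $V$. Moreover, $|e|^2=\langle a,b\rangle$, and*

$$|c|^2\le\langle a,c\rangle\langle b,c\rangle\quad\text{for every idempotent }c.$$

**Proof.** The function $\xi\mapsto\langle P_\xi(a),b\rangle$ is a quadratic form. It is nonnegative because $P_\xi(a)\in K$. The other statements follow from $P_e=I$ and (2). □

## 4. The value and the P-property

The main step is Proposition 2, which constructs an element of an order interval with prescribed bounds on its diagonal entries. We begin with the scalar inequality that determines the constant.

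**Lemma 2.** *Let $\alpha,\beta\ge0$ and $\tau:=1+\alpha+\beta$. There is $u\in[0,1]$ such that*

$$u^2+\big(\sqrt{1+\alpha}-u\sqrt\alpha\big)^2+\big((u\sqrt\beta-1)^+\big)^2\le1+\Big(\frac{2\tau}{27}\Big)^2. \tag{6}$$

**Proof.** Put $s=\sqrt{1+\alpha}$. The first two terms on the left add up to $1+(us-\sqrt\alpha)^2$. If $\sqrt{\alpha\beta}\le s$, take $u=\sqrt\alpha/s$. The left side then equals $1$.

Otherwise, take $u=(s\sqrt\alpha+\sqrt\beta)/\tau$. This is a convex combination of the numbers $1/\sqrt\beta<\sqrt\alpha/s$. Hence $0\le u\le1$ and $u\sqrt\beta\ge1$. The left side of (6) now equals

$$1+\frac{(\sqrt{\alpha\beta}-s)^2}{\tau}.$$

It remains to show that $\sqrt{\alpha\beta}\le s+\frac2{27}\tau^{3/2}$. Write $s=t\sqrt\tau$. Since $\alpha\beta=(s^2-1)(\tau-s^2)$, we have

$$\begin{aligned}\Big(s+\frac2{27}\tau^{3/2}\Big)^2-\alpha\beta&=\tau^2\Big(t^4-t^2+\frac{4t}{27}\Big)+\frac{4\tau^3}{729}+\tau\\&=\tau^2(t+1)\Big(t+\frac13\Big)\Big(t-\frac23\Big)^2+\tau\Big(\frac{2\tau}{27}-1\Big)^2\ge0.\qquad\square\end{aligned}$$

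In the next two statements, a Jordan frame is fixed.

**Lemma 3.** *Let $p\ge0$ with $\operatorname{tr}(p)\le25$. Put $\theta=(1+\operatorname{tr}(p))/27$ and $\lambda=1-\theta$. For disjoint index sets $A$ and $B$, there is $f\in[0,\,p+c_A+c_B]$ such that*

$$f_i\ge\lambda(1+p_i)\quad(i\in A),\qquad f_i\le\lambda\quad(i\in B),\qquad f_i\le\lambda p_i\quad(i\notin A\cup B).$$

**Proof.** Let $\alpha=\langle p,c_A\rangle$ and $\beta=\langle p,c_B\rangle$. In the definitions below, a term with zero denominator is read as zero. Put

$$p^A:=P_{c_A}(p)/\alpha,\qquad p^B:=P_{c_B}(p)/\beta.$$

By (2), $p^A\in[0,c_A]$ and $p^B\in[0,c_B]$.

Take $u$ from Lemma 2, and set $\omega=\sqrt{1+\alpha}-u\sqrt\alpha$ and $\sigma=(u\sqrt\beta-1)^+$. Since $1+\alpha+\beta\le27\theta$,

$$\lambda(u^2+\omega^2+\sigma^2)\le(1-\theta)(1+4\theta^2)=1-\theta(1-2\theta)^2\le1.$$

Define

$$\xi:=\sqrt\lambda\Big(ue+\frac{\omega}{\sqrt\alpha}\,c_A-\frac{\sigma}{\sqrt\beta}\,c_B\Big),\qquad f:=P_\xi(p)+c_A-p^A.$$

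For $b\in K$, apply Lemma 1 to the pair $p,b$. The triangle and Cauchy–Schwarz inequalities give

$$\langle P_\xi(p),b\rangle\le\lambda(u^2+\omega^2+\sigma^2)\,\langle p+p^A+p^B,b\rangle\le\langle p+p^A+p^B,b\rangle.$$

By self-duality, $P_\xi(p)\le p+p^A+p^B$. Hence $0\le f\le p+c_A+c_B$.

Now let $i\in A$. If $\alpha=0$, then $p_i=0$ and $f_i=1$. If $\alpha>0$, then $\xi_i^2=\lambda(1+\alpha)/\alpha$ and $p_i\le\alpha$, so

$$f_i=\lambda p_i+1-(1-\lambda)\frac{p_i}{\alpha}\ge\lambda(1+p_i).$$

Next let $i\in B$. If $\beta=0$, then $f_i=0$. If $\beta>0$, then $\xi_i\sqrt\beta=\sqrt\lambda\min\{u\sqrt\beta,1\}$, so $f_i\le\lambda p_i/\beta\le\lambda$.

For every other index, $f_i=\lambda u^2p_i\le\lambda p_i$. □

**Proposition 2.** *Let $p,n\ge0$ with $\operatorname{tr}(p+n)=25$, and put $\theta=(1+\operatorname{tr}(p))/27$. For every index set $S$, there is $h\in[0,\,e+p+n]$ such that*

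$$\begin{aligned}h_i&\ge\max\{\theta+p_i,\ \theta(1+p_i+n_i)\}&&(i\in S),\\ h_i&\le\min\{\theta+p_i,\ \theta(1+p_i+n_i)\}&&(i\notin S).\end{aligned} \tag{7}$$

**Proof.** Put $\lambda=1-\theta$. The trace condition gives $\lambda=(1+\operatorname{tr}(n))/27$. Thus Lemma 3 applies to $n$ with the roles of $\theta$ and $\lambda$ exchanged.

Let $F$ be the set of indices with $\theta+p_i\ge\theta(1+p_i+n_i)$, and let $G$ be its complement. Apply Lemma 3 to $p$, with $A=F\setminus S$ and $B=F\cap S$, to obtain $f\in[0,p+c_F]$. Apply it to $n$, with $A=G\cap S$ and $B=G\setminus S$, to obtain $f'\in[0,n+c_G]$. Then

$$h:=(p+c_F-f)+f'\in[0,\,e+p+n],$$

and

$$\begin{aligned}
i\in F\cap S:&\quad h_i\ge p_i+1-\lambda=\theta+p_i,\\
i\in G\cap S:&\quad h_i\ge p_i-\lambda p_i+\theta(1+n_i)=\theta(1+p_i+n_i),\\
i\in F\setminus S:&\quad h_i\le(1-\lambda)(1+p_i)+\theta n_i=\theta(1+p_i+n_i),\\
i\in G\setminus S:&\quad h_i\le p_i+\theta.
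\end{aligned}$$

By the definition of $F$, the right side in each line is the maximum or minimum required in (7). □

**Theorem 2.** *Let $L$ be of the form (1) on a Euclidean Jordan algebra of rank $r$. If $v(L)>1/(r+25)$, then $L$ is a **P**-transformation.*

**Proof.** We may assume $\Lambda\ne0$, so that $\rho:=\varepsilon(L)/25$ lies in $(0,1)$.

Suppose $x\ne0$ operator commutes with $L(x)$ and $x\circ L(x)\le0$. Put $y:=-L(x)$. In a common frame, $x=\sum x_ie_i$ and $y=\sum y_ie_i$ with $x_iy_i\ge0$ for all $i$. Let

$$S:=\{i:x_i\ge0\text{ and }y_i\ge0\}.$$

For $i\notin S$, both $x_i$ and $y_i$ are nonpositive. The element $z:=\Lambda(x)=x+y$ is nonzero, because $|z_i|\ge|x_i|$ for all $i$.

With $d$ and $g$ as in (5), let $p$ maximize $\langle x,\cdot\rangle$ over $[0,g/\rho]$, and put $n:=g/\rho-p$. Then $p,n\ge0$ and $\operatorname{tr}(p+n)=25$. Take $\theta\in(0,1)$ and $h$ from Proposition 2, and set

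$$w:=\rho h+(1-\rho)c_S.$$

Since $d=\rho(e+p+n)+(1-\rho)e$, we have $w\in[0,d]$. Hence $\Lambda^T(w)\in[0,g]$. The choice of $p$ and (5) now give

$$\langle z,w\rangle=\langle x,\Lambda^T(w)\rangle\le\rho\langle x,p\rangle,\qquad \langle z,d\rangle=\rho\langle x,p+n\rangle.$$

Subtract $\theta$ times the equality from the inequality. Substituting for $w$ and $d$ and using $z=x+y$, we obtain

$$\rho\,\langle x,\ h-\theta e-p\rangle+\rho\,\langle y,\ h-\theta(e+p+n)\rangle+(1-\rho)\langle z,\ c_S-\theta e\rangle\le0.$$

The first two terms are nonnegative, by (7) and the signs of the $x_i$ and $y_i$. The third is positive, since

$$\langle z,c_S-\theta e\rangle=(1-\theta)\sum_{i\in S}|z_i|+\theta\sum_{i\notin S}|z_i|>0.$$

This is a contradiction. □

## 5. The value and global uniqueness

The derivative $T_z$ in (3) need not belong to $\Pi(K)$. The next lemma bounds this failure independently of the rank.

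**Lemma 4.** *For invertible $z$ and $a\ge0$,*

$$-\tfrac13\operatorname{tr}(a)\,e\le T_z(a)\le a+\tfrac13\operatorname{tr}(a)\,e.$$

**Proof.** As $T_z+T_{-z}=I$, it suffices to prove the first inequality. Fix $b\ge0$. Let $|\cdot|$ be the seminorm of Lemma 1 and let $(\cdot\,,\cdot)$ be its bilinear form. In a frame of $z$, put

$$S=\{i:z_i>0\},\qquad\alpha=\sum_{i\in S}|e_i|,\qquad\beta=\sum_{j\notin S}|e_j|.$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$(\alpha+\beta)^2\le\Big(\sum_i\sqrt{a_ib_i}\Big)^2\le\operatorname{tr}(a)\operatorname{tr}(b).$$

Let $a_{ij}$ and $b_{ij}$ denote Peirce components. From the action of $P_\xi$ on the Peirce spaces, $(e_i,e_i)=a_ib_i$, and $2(e_i,e_j)=\langle a_{ij},b_{ij}\rangle$ for $i\ne j$. Thus (3) gives

$$\langle T_z(a),b\rangle=|c_S|^2+\sum_{j\notin S}\Big(e_j,\ c_S+\sum_{i\in S}(2\kappa_{ij}-1)e_i\Big).$$

Since $-1\le2\kappa_{ij}-1\le1$, the right side is at least

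$$|c_S|^2-\beta\,(|c_S|+\alpha)\ge-\frac{\beta^2}4-\alpha\beta=-\frac{(\alpha+\beta)^2}3+\frac{(2\alpha-\beta)^2}{12}.$$

Hence $\langle T_z(a),b\rangle\ge-\frac13\operatorname{tr}(a)\operatorname{tr}(b)$ for every $b\ge0$. The claim follows by self-duality. □

**Theorem 3.** *Let $L$ be of the form (1). If $v(L)>1/(r+3)$, then $L$ has the **GUS**-property, and the solution of $\mathrm{LCP}(L,K,q)$ is a Lipschitz function of $q$.*

**Proof.** We use the normal map reformulation of the problem (cf. [13]). The maps $x\mapsto\Lambda(x)-q$ and $z\mapsto z^+$ are mutually inverse bijections between the solutions of $\mathrm{LCP}(L,K,q)$ and the solutions of

$$z=\Lambda(z^+)-q.$$

By the contraction principle, both assertions follow if $z\mapsto\Lambda(z^+)$ is a strict contraction in some norm. We take the base norm associated with $d$:

$$\|z\|_d:=\min\{\langle d,a+b\rangle: z=a-b,\ a,b\ge0\}.$$

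Note that $-w\le z\le w$ implies $\|z\|_d\le\langle d,w\rangle$.

Write $\varepsilon=\varepsilon(L)<3$. Let $z$ be invertible, let $a\ge0$, and put $w=a+\frac13\operatorname{tr}(a)e$. Lemma 4 gives $-\Lambda(w)\le\Lambda T_z(a)\le\Lambda(w)$. By (5),

$$\|\Lambda T_z(a)\|_d\le\langle g,w\rangle=\langle d,a\rangle-\Big(1-\frac\varepsilon3\Big)\operatorname{tr}(a)\le\gamma\langle d,a\rangle,\qquad\gamma:=\frac{4\varepsilon}{3(1+\varepsilon)}<1.$$

The last inequality uses $d\le(1+\varepsilon)e$. Writing an arbitrary element as $a-b$, we see that $\Lambda T_z$ has operator norm at most $\gamma$.

A segment with an invertible endpoint contains only finitely many noninvertible points, because the determinant is a polynomial. The mean value inequality therefore gives

$$\|\Lambda(z^+)-\Lambda(\tilde z^+)\|_d\le\gamma\|z-\tilde z\|_d$$

for invertible $z$ and arbitrary $\tilde z$. By continuity, this holds for all $z$ and $\tilde z$. □

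## 6. Value inequalities for principal subtransformations

Suppose $V$ is a product and $c$ is the unit of one of its factors. Then [5, Theorem 9] gives $v(L_c)>0$ and $\varepsilon(L_c)\le\varepsilon(L)$ for every $L\in\mathcal M(V)$. For arbitrary idempotents, the bound is given by the increasing function

$$\varphi(\varepsilon):=\begin{cases}\varepsilon,&0\le\varepsilon\le1,\\[2pt] \dfrac{1+\varepsilon}{3-\varepsilon},&1\le\varepsilon<3.\end{cases}$$

**Theorem 4.** *Let $L$ be of the form (1), with $v(L)>1/(r+3)$. For every nonzero idempotent $c$, we have $v(L_c)>0$ and*

$$\frac1{v(L_c)}\le\operatorname{tr}(c)+\varphi\Big(\frac1{v(L)}-r\Big). \tag{8}$$

**Proof.** The transformation $L_c=I-\Lambda_c$ has the form (1) on $V(c,1)$. Assume first that $v(L_c)>0$. Write $\varepsilon=\varepsilon(L)$ and $\delta=\varepsilon(L_c)$. We must show that $\delta\le\varphi(\varepsilon)$, and may assume $\delta>0$.

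Put $f=\sum_{k\ge1}\Lambda_c^k(c)$ and $a=\Lambda(c+f)\ge0$. Then $P_c(a)=f$ and $\langle a,c\rangle=\delta$. Set

$$\alpha=\langle g,c\rangle,\qquad\beta=\langle g,e-c\rangle=\varepsilon-\alpha,\qquad\eta=\langle a,e-c\rangle.$$

Let $|\cdot|$ be the seminorm of Lemma 1 for the pair $a,g$. By (5), $\langle g,c+f\rangle=\langle e+g,a\rangle$, that is,

$$\alpha+|c|^2=\delta+\eta+|e|^2.$$

Lemma 1 gives $|c|^2\le\alpha\delta$, and also

$$|c|^2\le(|e|+|e-c|)^2\le\big(|e|+\sqrt{\beta\eta}\big)^2\le(1+\beta)(|e|^2+\eta).$$

Combining these,

$$\delta\le\alpha+\frac{\beta}{1+\beta}|c|^2\le\alpha+\frac{\alpha\beta\delta}{1+\beta}.$$

In particular $\alpha>0$, and

$$\frac1\delta\ge\frac1\alpha+\frac1{1+\varepsilon-\alpha}-1.$$

On $0<\alpha\le\varepsilon$, the right side is smallest at $\alpha=\min\{\varepsilon,(1+\varepsilon)/2\}$, where it equals $1/\varphi(\varepsilon)$. This proves (8).

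It remains to show that $v(L_c)>0$. If not, the spectral radius $\rho$ of $\Lambda_c$ is at least one. For $0<t<1/\rho$, the part already proved applies to $I-t\Lambda$, whose excess is at most $\varepsilon$. Therefore

$$\sum_{k\ge1}t^k\langle\Lambda_c^k(c),c\rangle\le\varphi(\varepsilon).$$

By the Perron–Frobenius theorem for cones [1], there is a nonzero $u\in[0,c]$ with $\Lambda_c(u)=\rho u$. The sum is then at least $\langle u,c\rangle\sum_{k\ge1}(t\rho)^k$, which is unbounded as $t\uparrow1/\rho$. This is a contradiction. □

## 7. Value computations for the extremal transformations

Let $\mathcal S^n$ denote the algebra of $n\times n$ real symmetric matrices, and let $E_{ii}$ denote the diagonal matrix units.

If $e_1,e_2$ are orthogonal primitive idempotents in one simple factor of $V$, there is $b\in V_{12}$ with $b^2=e_1+e_2$ [2, Chapter IV]. The span of $e_1,e_2,b$ is a copy of $\mathcal S^2$. This identification preserves products, traces, and positive parts. Such a copy exists whenever $K$ is not polyhedral. Under the hypothesis of the next theorem, a frame contains two disjoint pairs of this kind, and we obtain a copy of $\mathcal S^2\times\mathcal S^2$.

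**Theorem 5.** *Suppose $V$ has a simple factor of rank at least four, or two simple factors of rank at least two. Then*

$$\max\{v(L): L\text{ is of the form (1) and is not a }\mathbf P\text{-transformation}\}=\frac1{r+25}.$$

**Proof.** By Theorem 2, it suffices to give one example. Consider the column vectors

$$u=(\sqrt2,\ \sqrt3)^T,\qquad s=(\sqrt2,\ -2\sqrt3)^T,\qquad t=(2\sqrt2,\ -\sqrt3)^T.$$

They satisfy

$$u^Tu=5,\quad s^Ts=14,\quad t^Tt=11,\quad u^Ts=-4,\quad u^Tt=1,\quad ss^T-tt^T=\operatorname{diag}(-6,9).$$

In the copy of $\mathcal S^2\times\mathcal S^2$, define the following elements of $K$:

$$p=(uu^T,0),\qquad n=(0,uu^T),\qquad a=(ss^T,tt^T),\qquad b=(tt^T,ss^T).$$

Let $L=I-\Lambda$, where

$$\Lambda(z):=\frac1{27}\big(\langle p,z\rangle\,a+\langle n,z\rangle\,b\big)\qquad(z\in V).$$

Clearly $\Lambda\in\Pi(K)$. For $m=a+b$ we have

$$\operatorname{tr}(m)=50,\qquad\Lambda(e)=\tfrac5{27}m,\qquad\Lambda(m)=\tfrac{17}{27}m.$$

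Hence $L(e+\frac12m)=e$. By Theorem 1, $v(L)>0$ and

$$\frac1{v(L)}=\operatorname{tr}\big(e+\tfrac12m\big)=r+25.$$

Now take $x=(E_{22},-E_{22})$. Then $\langle p,x\rangle=3=-\langle n,x\rangle$, so $\Lambda(x)=\frac19(a-b)$ and

$$L(x)=\tfrac23\,(E_{11},-E_{11}).$$

Thus $x\neq0$ operator commutes with $L(x)$, and $x\circ L(x)=0$. □

**Remark.** Since $x\circ L(x)=0$ in this example, the threshold on these algebras is unchanged if the inequality $x\circ L(x)\le0$ in the definition of the **P**-property is replaced by equality.

**Theorem 6.** *Suppose $K$ is not polyhedral. For every $\varepsilon>0$, there are $L$ of the form (1) with $v(L)=1/(r+\varepsilon)$ and a primitive idempotent $c$ such that the following hold:*

(i) *If $\varepsilon<3$, then (8) is an equality.*

(ii) *If $\varepsilon\ge3$, then $v(L_c)=(3-\varepsilon)/4\le0$.*

(iii) *If $\varepsilon>3$, then $L$ does not have the **GUS**-property.*

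**Proof.** Let $\alpha=\min\{\varepsilon,(1+\varepsilon)/2\}$ and $\beta=\varepsilon-\alpha$. Put

$$u=(\sqrt\alpha,\ \sqrt\beta)^T,\qquad w=(1+\beta,\ -\sqrt{\alpha\beta})^T.$$

Then $u^Tw=\sqrt\alpha$ and

$$\mu:=w^Tw+(u^Tw)^2=(1+\beta)(1+\varepsilon).$$

Using a copy of $\mathcal S^2$ in $V$, define

$$\Lambda(z):=\mu^{-1}\langle uu^T,z\rangle\,ww^T\qquad(z\in V).$$

We have $\Lambda^T(e+uu^T)=uu^T$, so $L^T(e+uu^T)=e$. By Theorem 1, $v(L)=1/(r+\varepsilon)$.

For $c=E_{11}$, the space $V(c,1)$ is a line, on which $\Lambda_c$ is multiplication by

$$\gamma:=\frac{\alpha(1+\beta)}{1+\varepsilon}=\begin{cases}\varepsilon/(1+\varepsilon),&\varepsilon\le1,\\ (1+\varepsilon)/4,&\varepsilon\ge1.\end{cases}$$

Thus $v(L_c)=1-\gamma$, which gives (i) and (ii).

For (iii), put $z_t=ww^T-tE_{22}$ and $\psi(t)=\mu^{-1}\langle uu^T,z_t^+\rangle$ for $t\ge0$. Then $\psi(0)=\alpha/\mu<1$. As $t\to\infty$, we have $z_t^+\to(1+\beta)^2E_{11}$, and so $\psi(t)\to\gamma>1$.

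By continuity, $\psi(t)=1$ for some $t>0$. Let $q=tE_{22}$ for this $t$. Then $z_t=\Lambda(z_t^+)-q$, so $z_t^+$ is a nonzero solution of $\mathrm{LCP}(L,K,q)$. Since $q\ge0$, zero is a second solution. □

## 8. Concluding remarks

For matrices $I-B$ with $B$ nonnegative, the **P**-property and global uniqueness both hold as soon as the value is positive. For transformations of the form (1) on the algebras of Theorem 5, they have distinct critical values, $1/(r+25)$ and $1/(r+3)$. Both lie below the critical value $1/(r+2)$ for strict monotonicity.

Theorem 2 holds on every Euclidean Jordan algebra, but we do not claim that it is optimal outside the scope of Theorem 5. On the orthant and on the Lorentz cone, any positive value suffices [12,8].

In rank three, the critical value is again positive. In $\mathcal S^3$, let

$$u=(0,4,3)^T,\quad s=(8,1,7)^T,\quad w=(2,3,-4)^T,\quad B=ww^T,\quad A=B+\operatorname{diag}(6,27,-8).$$

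The matrix $A$ is positive semidefinite, since its leading $2\times2$ block is positive definite and $A(6,2,9)^T=0$. Define

$$\Lambda(Z)=\tfrac1{396}\langle uu^T,Z\rangle A+\tfrac1{169}\langle ss^T,Z\rangle B.$$

Then $L=I-\Lambda$ maps $\operatorname{diag}(0,27,-4)$ to $\operatorname{diag}(-6,0,4)$, so it is not a **P**-transformation. Also,

$$L\big(e+\tfrac{25}{36}A+\tfrac{1651}{792}B\big)=e.$$

Since $\operatorname{tr}(A)=54$ and $\operatorname{tr}(B)=29$, we get $v(L)>0$ and $\varepsilon(L)<98$. Every simple algebra of rank three contains $\mathcal S^3$, and the same formulas apply there. This leaves the following question.

- **Problem.** On a simple algebra of rank three, the supremum of $v(L)$ over transformations of the form (1) without the **P**-property lies between $1/101$ and $1/28$. What is its exact value, and is it the same for real, complex, quaternion, and octonion Hermitian matrices?
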